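# Calibration without Inertial Sensors: Almost Every Pair of Moving Ears Is Identifiable from Unknown Sound in a Convex Polyhedral Room

Claude

*Autonomous unpublished manuscript*

## Abstract

Listeners learn to use their ears from reverberant sounds that carry no spatial labels. Contrastive sound localization (C-SL) imitates this ability with an inertial sensor, and its guarantee assumes that each measurement corresponds to one direction. We prove that, in a room, the audio alone contains the calibration.

An array of $M$ microphones with unknown transfer functions moves in six degrees of freedom and records one static source at $F$ known frequencies. The signal, the sound field and the poses are all unknown. Suppose $F(M-1)\ge4$, as for two ears and four frequencies. Then, in every convex polyhedral room with constant impedance on each wall, the recordings of almost every array determine its complex transfer functions and the field incident on it at almost every pose. The ambiguities are an isometry of the sensor frame and one constant per frequency. The threshold is sharp.

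The field solves the Helmholtz equation exactly, although we neglect multiple scattering between the device and the room. The range of motion may be arbitrarily small. If the source sometimes pauses, the calibration remains identifiable in Gaussian noise of unknown covariance. We prove uniqueness and consistency, but give no rates.

## 1 Introduction

Head movements help humans localize sound [2], and sensorimotor theories propose that space itself is learned by relating sensation to movement [3, 4]. Mirbagheri and Doosti [1] turned this idea into C-SL, which trains a localizer for an arbitrary array from audio and an inertial measurement unit (IMU). They proved that a bijection from measurements to directions is determined up to sign by exact consistency with known rotations. In a room, however, a measurement superposes waves from many directions, and they report that reverberation and noise can make pairwise training fail. This leaves open whether everyday recordings determine the response of a worn device, and what side information is needed.

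Existing uniqueness results for self-calibration concern finitely many parameters, such as microphone positions [5] or gains and phases [6]. Echoes are known to help. Their arrival times reveal the walls to a known array [7, 8] and can locate individual microphones [9]. Recent work uses measured impulse responses to find the relative pose of two arrays of known geometry [10]. These results do not cover a head-related transfer function, which is an unknown function of direction at each frequency.

Learning methods do handle such responses. They use the manifold structure of binaural cues [11], motion inferred from video [12, 13], or head tracking together with a supervised network [14]. Their support is empirical. We know of no uniqueness theorem in which the response, the field, the signal and the motion are all unknown.

**Contributions** We prove such a theorem for almost every array, with the sharp threshold $F(M-1)\ge4$. It requires a set of poses of positive measure and a condition on the field that we call richness. We verify richness for every convex polyhedral room with constant wall impedances, and almost surely for any field with a weak random diffuse component. The competing explanation of the data may use any array and any field. Its response is forced to be correct in both magnitude and phase, including the direction-dependent gain shared by all microphones. The next section gives the data model, the theorem and a consistent loss. Section 3 treats room conditions, and the proofs are in the Appendix.

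## 2 Self-Calibration from Audio Alone

### 2.1 Data Model

A pose $g=(R,t)\in G=\mathrm{SE}(3)$ takes a sensor-frame point $x$ to the world-frame point $gx=Rx+t$. Fix known wavenumbers $\kappa_1,\dots,\kappa_F>0$.

A *field* $p=(p^f)$ consists of solutions of $(\Delta+\kappa_f^2)p^f=0$ on a connected open set $W\subset\mathbb R^3$. It is the pressure produced by the source at unit drive, including all reflections and diffraction.

An *array* $\Lambda=(\Lambda^f_m)$ consists of complex measures on a closed ball $\mathbb B$ about the sensor origin. A pose is *admissible* if $g\mathbb B\subset W$, and we assume that such poses exist. At these poses the response is the real-analytic function

$$y^f_m(g)=\langle p^f,\Lambda^f_m\rangle(g):=\int p^f(gx)\,d\Lambda^f_m(x).\tag{1}$$

By reciprocity and Green's formula, microphones on a linear scatterer inside $\mathbb B$, such as a head, have this form. We neglect sound that the device scatters and the room then returns to it.

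The acoustic transfer function (ATF) of a measure $\mu$ is
$$H_\mu(u)=\int e^{-i\kappa u\cdot x}\,d\mu(x),\qquad u\in\mathbb S^2 .$$
We write $\mu\simeq\mu'$ when the ATFs agree. By the Fourier–Bessel expansion, plane waves span a dense set of solutions near any closed ball. Thus equivalent measures on a common ball have the same responses.

As in [1], a frame of the short-time Fourier transform is modeled by

$$Y^f_m=S^f\,y^f_m(g)+V^f_m,\tag{2}$$

where the signal $S$, the pose $g$ and the noise $V$ are unobserved and vary between frames. The model of [1] is the case of one plane wave and $t=0$.

**Almost every array:** Let $[x]$ be the unit mass at $x$. Take any nominal array $\Lambda_0$, any dense sequence $(x_i)$ in $\mathbb B$, and any summable weights $\epsilon_i>0$. Put

$$\Lambda^f_m=\Lambda^f_{0,m}+\sum_i\epsilon_i\,\zeta^f_{m,i}\,[x_i],\tag{3}$$

with the $\zeta$'s independent and uniform on the unit disc. A statement holds for *almost every array* if it holds with probability one for all these choices. This is a form of prevalence [15], and the perturbation may be arbitrarily small.

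**Rich fields:** Let $U$ be the complex enveloping algebra of the Lie algebra spanned by the components of $P=\nabla$ and $J=x\times\nabla$. The *symbol* of $D\in U$ is its top-order part, with $(P,J)$ replaced by commuting variables $(\xi,\eta)\in\mathbb C^3\times\mathbb C^3$. For a solution $p$, let $\operatorname{Ann}p=\{D\in U:Dp=0\}$, and let $\operatorname{Ch}(p)$ be the common zero set of the symbols of its elements.

We call $p$ *rich* if every quadratic form vanishing on $\operatorname{Ch}(p)\setminus\{\xi=0\}$ is a linear combination of
$$\sigma_1=\xi\cdot\xi,\qquad \sigma_2=\xi\cdot\eta .$$
Section 3 shows that a few echoes suffice.

### 2.2 Identifiability

Let $(p',\Lambda')$ be a *competitor*: any field and any array, with any domain and any radius, and with response $y'$. A pair $(g,g')$ of admissible poses is a *match* if there are nonzero numbers $\psi^f$ with
$$y'^f_m(g')=\psi^f\,y^f_m(g)\qquad\text{for all }m,f .$$
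This means that the competitor reproduces the noiseless frames at $g$ by choosing its own pose and signal.

**Theorem 1.** *Suppose every $p^f$ is rich and $F(M-1)\ge4$. For almost every array $\Lambda$, the following holds simultaneously for all competitors. If the poses $g$ that have a match form a set of positive Haar measure, then there are an isometry $B$ of $\mathbb R^3$, constants $c_f\ne0$ and a countable set $\mathcal A$ of isometries such that:*

*(a) $\Lambda'^f_m\simeq c_f\,B_*\Lambda^f_m$ for all $m$ and $f$, where $B_*$ denotes push-forward.*

*(b) For almost every $g$, every match $(g,g')$ satisfies, for some $A\in\mathcal A$,*
$$g'=AgB^{-1},\qquad c_f\,p'^f\circ A=\psi^fp^f\ \text{ on }g\mathbb B .$$

*If instead $F(M-1)\le3$, then for almost every array some competitor matches an open set of poses and violates (a).*

Part (a) is the calibration. By part (b), any explanation $(g',S')$ of an active noiseless frame satisfies
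$$c_f\,S'^fp'^f(g'Bx)=S^fp^f(gx),\qquad x\in\mathbb B ,$$
for almost every $g$. The whole incident field is therefore recovered in the sensor frame.

The isometry $B$ is a choice of sensor frame, possibly mirrored. The set $\mathcal A$ cannot always be a single isometry, as a source at the center of a symmetric room shows. If an IMU enforces $R'=R$ on the matches, the linear parts of $A$ and $B$ satisfy $A_0R=RB_0$ for all $R$. Then $B_0=\pm I$, which is the sign ambiguity of [1].

The proof uses two differential equations on $G$ that every response satisfies. One is the Helmholtz equation in $t$. The other expresses the fact that a plane wave is unchanged by rotation about its own direction. We show that a competitor's relabeling of poses must preserve these equations, and we then classify such relabelings.

### 2.3 Distribution-Matching Loss

A *model* consists of a field, an array, a joint law of $(g,S)$ with $g$ admissible, and centered Gaussian noise $V$ independent of $(g,S)$. The noise covariance is arbitrary. Every model is required to have pauses, meaning $\Pr(S=0)>0$.

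For a family of models indexed by $\theta$, let $\mathcal L_N(\theta)$ be the Prokhorov distance between the law of (2) and the empirical law of $N$ frames.

**Corollary 2.** *Let the true field and array be as in Theorem 1, with $F(M-1)\ge4$. Suppose that all $S^f$ are nonzero with positive probability, and that $g$ has a density conditional on this event. Then every model with the same law of $Y$ satisfies (a) and (b).*

*Suppose also that the frames are stationary and ergodic, and that $\theta$ ranges over a compact metric space that contains the true model and on which the law of $Y$ is weakly continuous. Then almost surely every limit point of minimizers of $\mathcal L_N$ satisfies (a) and (b).*

The loss uses neither the order of the frames nor a known law of motion.

## 3 Room Conditions

### 3.1 Rich Fields

Write $\Gamma_x(z)=e^{i\kappa|z-x|}/(4\pi|z-x|)$. Call a set of points *spread* if it lies neither in a plane nor in a union of two lines.

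**Proposition 3.** *A solution $p$ on a connected open set $W$ is rich in each of the following cases.*

1. *Exact rooms. $W$ is the air with a source point $x_0$ removed, and $p-c\Gamma_{x_0}$ is regular at $x_0$ for some $c\ne0$. The boundary contains flat patches, on each of which $\partial_np+\beta p=0$ for a constant $\beta\in\mathbb C$. The source and its mirror images in the planes of these patches form a spread set.*

2. *Image-source models [16]. $p$ is a finite sum of nonzero multiples of $\Gamma_x$ over a spread set of points $x$.*

3. *Weak diffuse sound, with probability one. $p=p_0+\sum_i\epsilon_i\zeta_ie^{i\kappa u_i\cdot x}$, where $p_0$ is any solution, $(u_i)$ is dense in $\mathbb S^2$, and $\epsilon_i,\zeta_i$ are as in (3).*

*Case 1 includes every source position in every bounded convex polyhedral room with constant impedance on each wall. Furniture is allowed if it leaves the air connected and a patch of each wall exposed.*

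If both fields are finite sums of point sources, analytic continuation of (b) identifies the positions of all these sources in the sensor frame.

### 3.2 Role of Echoes and Translation

Without echoes, the response to a point source depends only on $g^{-1}x_0$. Each pose can then be rotated freely about the source, and (b) fails.

Without translation, (a) fails even when an IMU is available. Multiply the degree-$\ell$ spherical harmonic part of every ATF by a constant, and divide the degree-$\ell$ part of the field about the center of rotation by the same constant. No measurement changes.

Thus reverberation, which [1] treats as noise, and translation, which its experiments exclude, both supply information that the theorem needs.

## 4 Conclusion

In a rich sound field, almost every freely moving array with $F(M-1)\ge4$ is identifiable from recordings of one unknown static source, with no labels or motion sensor. The exceptional set of arrays may depend on the field, and the theorem does not certify a particular array, such as the ideal cube simulated in [1]. Quantitative stability and efficient minimization of the loss remain open.

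## References

[1] M. Mirbagheri, B. Doosti. C-SL: Contrastive sound localization with inertial-acoustic sensors. arXiv:2006.05071, 2020.

[2] H. Wallach. The role of head movements and vestibular and visual cues in sound localization. *J. Exp. Psychol.* 27, 1940.

[3] M. Aytekin, C. Moss, J. Simon. A sensorimotor approach to sound localization. *Neural Comput.* 20, 2008.

[4] D. Philipona, J. K. O'Regan, J.-P. Nadal, O. Coenen. Perception of the structure of the physical world using unknown multimodal sensors and effectors. *NIPS*, 2003.

[5] S. Thrun. Affine structure from sound. *NIPS*, 2005.

[6] Y. Li, K. Lee, Y. Bresler. A unified framework for identifiability analysis in bilinear inverse problems with applications to subspace and sparsity models. arXiv:1501.06120, 2015.

[7] I. Dokmanić, R. Parhizkar, A. Walther, Y. Lu, M. Vetterli. Acoustic echoes reveal room shape. *PNAS* 110, 2013.

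[8] M. Boutin, G. Kemper. A drone can hear the shape of a room. arXiv:1901.10472, 2019.

[9] I. Dokmanić, L. Daudet, M. Vetterli. How to localize ten microphones in one finger snap. *EUSIPCO*, 2014.

[10] T. Guffroy, J.-D. Pascal Prieto, C. Foy, A. Deleforge. Self-localization of distributed microphone arrays using one source and acoustic reflections. arXiv:2610.41547, 2026.

[11] A. Deleforge, F. Forbes, R. Horaud. Acoustic space learning for sound source separation and localization on binaural manifolds. arXiv:1402.2683, 2014.

[12] Z. Chen, S. Qian, A. Owens. Sound localization from motion: Jointly learning sound direction and camera rotation. arXiv:2303.11329, 2023.

[13] A. Min, Z. Chen, H. Zhao, A. Owens. Supervising sound localization by in-the-wild egomotion. arXiv:2610.01388, 2026.

[14] V. Jayaram, I. Kemelmacher-Shlizerman, S. Seitz. HRTF estimation in the wild. *UIST*, 2023.

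[15] B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27, 1992.

[16] J. Allen, D. Berkley. Image method for efficiently simulating small-room acoustics. *JASA* 65, 1979.

[17] R. Hotta, K. Takeuchi, T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory*, Appendix D. Birkhäuser, 2008.

[18] J. Johnson. Kähler differentials and differential algebra. *Ann. of Math.* 89, 1969.

[19] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33, 2005.

## Appendix

We omit $f$ when one frequency is fixed. Let $\hat e_i$ be the matrix of $x\mapsto e_i\times x$. Define vector fields $K_i$ on $\mathrm{SO}(3)$ by $K_iR=\hat e_iR$, and put $K_w=\sum w_iK_i$.

The algebra $U$ acts on functions on $G$ by $P=\nabla_t$ and $J=K+t\times\nabla_t$. With this action, $D\langle p,\mu\rangle=\langle Dp,\mu\rangle$. Since $\nabla\cdot(x\times\nabla)=0$, every response and its complex conjugate are killed by

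$$L_1=P\cdot P+\kappa^2,\qquad L_2=P\cdot J=K\cdot\nabla_t .\tag{4}$$

These operators are central in $U$, and their symbols are $\sigma_1$ and $\sigma_2$.

We use the following standard fact [17]. Consider a filtered ring whose graded ring is a polynomial ring over a field. The *characteristic variety* of a finitely generated module is the support of its graded module for a good filtration. It does not depend on that filtration, and it is the union of the characteristic varieties of any submodule and of the corresponding quotient. For a module generated by one element, it is the zero set of the symbols of the operators that kill this element. In particular, $\operatorname{Ch}(Dp)\subset\operatorname{Ch}(p)$ for $D\in U$.

### A.1 Proof of Proposition 3

For $x\in\mathbb R^3$, put
$$\Pi_x=\{(\xi,x\times\xi):\xi\in\mathbb C^3\},\qquad C_x=\Pi_x\cap\{\sigma_1=0\}.$$

*A pole at $x$ contributes $C_x$.* Let $v$ equal $q(\nabla)\Gamma_x$ plus a function regular at $x$, where $q\neq0$ has degree at most one and top part $q_0$. Suppose $Dv=0$, and let $\sigma$ be the symbol of $D$. Write $D$ in the generators $P$ and $J-x\times P$. The first lowers homogeneity about $x$ by one, and the second preserves it. The most singular term of $Dv$ therefore gives
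$$\sigma(\nabla,x\times\nabla)\,q_0(\nabla)\,|z-x|^{-1}=0\qquad(z\ne x).$$
By the Fourier transform, $\xi\cdot\xi$ divides $\sigma(\xi,x\times\xi)\,q_0(\xi)$. Being irreducible, it divides the first factor. Hence $C_x\subset\operatorname{Ch}(v)$.

*A spread set of poles gives richness.* Let a quadratic form $q$ vanish on $C_x$ for all $x$ in a spread set. On $\Pi_x$ it equals $c_x\sigma_1$ for a constant $c_x$. The planes $\Pi_x$ and $\Pi_{x'}$ share the vector $(x'-x,\,x\times x')$, where $\sigma_1\ne0$, so all the $c_x$ agree. After subtracting a multiple of $\sigma_1$, we may assume that $q$ vanishes on every $\Pi_x$.

Identify $\mathbb C^6$ with $\bigwedge^2\mathbb C^4$, so that $\Pi_x=(1,x)\wedge\mathbb C^4$. Use four noncoplanar points of the set as a basis of $\mathbb C^4$, with Plücker coordinates $\pi_{ij}$. Vanishing on their four planes gives
$$q=a\,\pi_{12}\pi_{34}+b\,\pi_{13}\pi_{42}+c\,\pi_{14}\pi_{23}.$$
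If $a=b=c$, then $q$ is a multiple of the Plücker form $\sigma_2$, as required. Otherwise relabel so that $a\ne b$ and $a\neq c$. For a point of the set with coordinates $\lambda$, substitute $\pi_{ij}=\lambda_iz_j-\lambda_jz_i$. The coefficients of the resulting polynomial in $z$ give
$$(a-c)\lambda_1\lambda_3=(a-c)\lambda_2\lambda_4=(a-b)\lambda_1\lambda_4=(a-b)\lambda_2\lambda_3=0 .$$
Thus $\lambda_1=\lambda_2=0$ or $\lambda_3=\lambda_4=0$. The set lies in two lines, a contradiction. This proves case 2.

*Case 1.* The source contributes $C_{x_0}$. For a given patch, $v=(\partial_n+\beta)p$ is a solution that vanishes on the patch, so it extends analytically by odd reflection. Any $D$ that kills $v$ therefore kills the reflected function on the whole connected mirror image of $W$. That function has a pole of the above type at the mirror image $x_0^*$. Hence $C_{x_0^*}\subset\operatorname{Ch}(v)\subset\operatorname{Ch}(p)$, and $p$ is rich.

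The outward normals of a bounded convex polyhedron positively span $\mathbb R^3$. So $x_0$ is interior to the convex hull of its images, and the set is not coplanar. If it lay in two skew lines, each line would lie in a supporting plane of the hull, and $x_0$ would not be interior. The set is therefore spread.

*Case 3.* Let $\mathcal I\subset U$ consist of the operators that kill all plane waves, and hence all solutions. Fix $n$. Among the operators of order at most $n$, choose a basis $D_1,\dots,D_d$ of a complement to those in $\mathcal I$.

Each $D_je^{i\kappa u\cdot x}$ is a polynomial times $e^{i\kappa u\cdot x}$, and such terms with distinct $u$ cannot cancel. By density of $(u_i)$, the functions $D_jp_N$ are linearly independent for large $N$, where $p_N=\sum_{i\le N}\epsilon_ie^{i\kappa u_i\cdot x}$. Choose $z_l\in W$ with $\det(D_jp_N(z_l))\ne0$.

Given the other coefficients, $\det(D_jp(z_l))$ is a polynomial in $\zeta_1,\dots,\zeta_N$ whose degree-$d$ part is nonzero. It is thus almost surely nonzero. Taking all $n$ gives $\operatorname{Ann}p=\mathcal I\subset\operatorname{Ann}\Gamma_x$ for every $x$. So $\operatorname{Ch}(p)$ contains every $C_x$. ∎

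### A.2 Properties of Almost Every Array

**Lemma 4.** *Let $\mu,\tilde\mu$ be measures on one closed ball, and let $p,\tilde p$ be solutions on a connected neighborhood of its image under some pose. Suppose $p\ne0$ and $\mu\not\simeq0$. Then $\langle p,\mu\rangle$ is not identically zero near that pose. If it equals $\langle\tilde p,\tilde\mu\rangle$ there, then $p=c\tilde p$ and $\tilde\mu\simeq c\mu$ for some $c\ne0$.*

*Proof.* Move the sensor origin to the center of the ball. By analyticity, an identity near one pose extends to all $R$ and all $t$ in a small ball. For any polynomial $q$, with normalized measures,
$$\int_{\mathrm{SO}(3)}q(R^T\nabla_t)\langle p,\mu\rangle(R,t)\,dR=p(t)\int_{\mathbb S^2}q(-i\kappa u)H_\mu(u)\,du .$$
This is immediate for plane waves and follows in general by density. Choose $q$ so that the last integral is nonzero. This proves the first claim and gives $p=c\tilde p$. Then $\langle\tilde p,c\mu-\tilde\mu\rangle=0$, and the first claim gives $\tilde\mu\simeq c\mu$. ∎

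From now on every $p^f$ is rich. No nonzero element of $U$ of order at most one kills $p^f$, since otherwise a quadratic form of rank one would vanish on $\operatorname{Ch}(p^f)$. Choose monomials $D^f_\ell$, including $1$, the $P_i$ and the $J_i$, that form a basis of $U/\operatorname{Ann}p^f$.

Choose a countable subfield $k\subset\mathbb C$, closed under conjugation, that contains the $\kappa_f$ and the coefficients of a basis of each $\operatorname{Ann}p^f$. Let $k(G)$ be the field of functions generated by $k$ and the entries of $R$ and $t$.

**Lemma 5.** *For almost every array, the functions $D^f_\ell y^f_m$ and their conjugates are algebraically independent over $k(G)$ near every admissible pose.*

*Proof.* Fix a pose $g$ and finitely many indices $\ell$. The functions $D^f_\ell p^f$ are linearly independent on $g\mathbb B$. Their vectors of values at the dense points $gx_i$ therefore span the whole coordinate space. By (3), the numbers $D^f_\ell y^f_m(g)$ have a joint density.

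Given a nonzero polynomial over $k(G)$ and a component of the admissible set, choose a pose in that component where the coefficients are defined and not all zero. The corresponding relation almost surely fails there. There are countably many polynomials and components, and a local analytic identity extends to its component. ∎

The next lemma lets the competitor's ball lie anywhere. It also excludes an exchange of the roles of room and array, which acoustic reciprocity would otherwise permit.

**Lemma 6.** *Let $M\ge2$. For almost every array, the following holds at each frequency. Suppose that on an open set of poses*
$$y_m(g)=\langle p',\Lambda'_m\rangle(g^{e})\qquad(m=1,\dots,M),$$
*where $e=\pm1$ and the $\Lambda'_m$ are measures on a ball with any center. Then $e=1$, and for some $c\ne0$ we have $\Lambda'_m\simeq c\Lambda_m$ for all $m$ and $p=cp'$ on $g\mathbb B$.*

*Proof.* Work near one pose. Enlarge the competitor's ball slightly to a ball $\mathbb B'$ with rational center and radius. Choose a rational open ball $W'$ on which $p'$ is bounded, and an open set $O$ of poses from a countable base, such that $g^e\mathbb B'\subset W'$ on $O$. There are countably many choices of $(\mathbb B',W',O,e)$, so we may fix one.

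Call a pair $(\mu_1,\mu_2)$ of measures on $\mathbb B$ *representable* if
$$\langle p,\mu_m\rangle(g)=\langle v,\mu'_m\rangle(g^e)\quad\text{on }O,\qquad m=1,2,$$
for one bounded solution $v$ on $W'$ and some measures $\mu_m'$ on $\mathbb B'$. With bounds on $v$ and the $\mu'_m$, this is a closed condition, by local uniform compactness of bounded solutions and weak-* compactness of measures. So representability is a Borel condition.

Almost surely $\Lambda_1\not\simeq0$. By Lemma 4, $\Lambda_1$ then determines $v$ up to a constant, if any $v$ exists. The measures $\mu_2$ for which $(\Lambda_1,\mu_2)$ is representable thus form a linear space, or the empty set. If this set omits $[x_i]$, then at most one value of $\zeta_{2,i}$, given the other coefficients, puts $\Lambda_2$ in it. By Fubini's theorem, almost surely, representability of $(\Lambda_1,\Lambda_2)$ implies that of every $(\Lambda_1,[x_i])$.

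Under the hypothesis of the lemma we therefore have measures $\mu_i$ on $\mathbb B'$, necessarily with $\mu_i\not\simeq0$, such that
$$p(gx_i)=\langle p',\mu_i\rangle(g^e)\qquad\text{on }O .\tag{5}$$
The left side is unchanged when $g$ is replaced by $g\varphi$, with $\varphi$ a small rotation about $x_i$.

If $e=-1$, differentiating in $\varphi$ and applying Lemma 4 shows that the rotation fields about every $x_i$ kill $p'$. Their span contains all translations. So $p'$ is constant and hence zero, a contradiction.

Thus $e=1$. Lemma 4, on a slightly larger ball, gives $\varphi_*\mu_i\simeq\mu_i$. Then $e^{i\kappa u\cdot x_i}H_{\mu_i}(u)$ is rotation invariant, so $\mu_i\simeq c_i[x_i]$ with $c_i\ne0$. It follows that $\int\Gamma_z\,d\mu_i=c_i\Gamma_z(x_i)$ for distant $z$, and by analyticity for all $z\notin\mathbb B'\cup\{x_i\}$. The right side is unbounded near $x_i$, so $x_i\in\mathbb B'$. Hence $\mathbb B\subset\mathbb B'$.

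Now (5) reads $p(gx_i)=c_ip'(gx_i)$, so $p=cp'$ near $g\mathbb B$. Finally $\langle p',c\Lambda_m-\Lambda'_m\rangle=0$, and Lemma 4 applies on $\mathbb B'$. ∎

**Lemma 7.** *For almost every array, no isometry $B\ne\mathrm{id}$ and constant $c$ satisfy $B_*\Lambda^1_1\simeq c\Lambda^1_1$.*

*Proof.* Given such a pair $(B,c)$, choose five points $x_i$ for which the ten points $x_i,Bx_i$ are distinct. ATFs of distinct point masses are linearly independent, by the singularity argument just used. So the ATFs of the five measures $[Bx_i]-c[x_i]$, evaluated at five suitable directions, form an invertible matrix. This remains true for nearby $(B,c)$.

Given the other coefficients, the relation then expresses the five $\zeta$'s as a smooth function of the eight real parameters $(B,c)$. The image is null in $\mathbb C^5$. Countably many such neighborhoods cover all pairs. ∎

Fix an array that satisfies Lemmas 5–7.

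### A.3 Formal Variations

We will differentiate a coincidence of two models with respect to the array, although the competitor need not belong to any smooth family. Linearization at algebraically generic data is familiar from rigidity theory [19]. Here we carry it out with Kähler differentials [18].

Let $\mathcal M$ be the fraction field of the complex-valued real-analytic germs at an admissible pose. Let $\mathcal D=\mathcal M\otimes U$ be the ring of differential operators with coefficients in $\mathcal M$. Its graded ring is $\mathcal M[\xi,\eta]$.

Let $\delta:\mathcal M\to\Omega$ be the universal derivation over $k(G)$. It has two standard properties.

- It takes elements algebraically independent over $k(G)$ to elements linearly independent over $\mathcal M$.
- Each $X\in\{P_i,J_i\}$ preserves $k(G)$ and acts on $\Omega$ by $X(a\,\delta b)=(Xa)\,\delta b+a\,\delta(Xb)$. This action makes $\Omega$ a left $\mathcal D$-module.

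For $\omega\in\Omega$, let $\operatorname{Ch}(\omega)$ be the characteristic variety of $\mathcal D\omega$, taken over an algebraic closure of $\mathcal M$.

**Lemma 8.**

1. *If $\omega$ is a $\mathcal D$-linear combination of finitely many $\omega_j$, then $\operatorname{Ch}(\omega)\subset\bigcup_j\operatorname{Ch}(\omega_j)$.*

2. *Suppose $Z_i\omega+Q_i\tilde\omega=\theta_i$ for $i=1,2$, where $Z_i,Q_i$ are vector fields. Identifying vector fields with their symbols,*
$$\operatorname{Ch}(\omega)\subset\{Q_1Z_2-Q_2Z_1=0\}\cup\operatorname{Ch}(\theta_1)\cup\operatorname{Ch}(\theta_2).$$

3. *Let $\omega$ be a nontrivial $\mathcal M$-linear combination of the $\delta y^f_m$ and $\delta\bar y^f_m$. Then every quadratic form over $\mathcal M$ that vanishes on $\operatorname{Ch}(\omega)\setminus\{\xi=0\}$ lies in $\mathcal M\sigma_1+\mathcal M\sigma_2$.*

*Proof.* Part 1 follows from the rule for submodules and quotients.

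For part 2, divide $\mathcal D\omega+\mathcal D\tilde\omega$ by $\mathcal D\theta_1+\mathcal D\theta_2$, and filter the quotient with both generators in degree zero. The two symbol relations hold in the graded module. By Cramer's rule, their determinant kills it. Apply the same rule for submodules and quotients.

For part 3, write $\omega=\sum a_j\delta y_j$, where $y_j$ runs over the responses and their conjugates. Let $p_j$ be the corresponding $p^f$ or $\bar p^f$, which is rich. Suppose $D\omega=0$. Decompose the operator products as
$$Da_j=D^0_j+\sum_\ell b_{j\ell}D_\ell,\qquad D_j^0\in\mathcal M\otimes\operatorname{Ann}p_j .$$
Since $\operatorname{Ann}p_j$ has a basis defined over $k$, we have $D^0_j\delta y_j=0$. So $\sum b_{j\ell}\,\delta(D_\ell y_j)=0$, and Lemma 5 gives $b_{j\ell}=0$.

If $a_j\ne0$, the symbol of $D$ is therefore an $\mathcal M$-linear combination of symbols of elements of $\operatorname{Ann}p_j$. Hence $\operatorname{Ch}(p_j)\subset\operatorname{Ch}(\omega)$. Expand the quadratic form in a $\mathbb C$-basis of $\mathcal M$, and apply richness to each component. ∎

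### A.4 Proof of Theorem 1

Let $r_1,\dots,r_n$ list the ratios $y^f_m/y^f_1$ for $m\ge2$ together with their conjugates, so that $n=2F(M-1)$. Write $\mathbf r=(r_j)$, and define $\mathbf r'$ likewise. By Lemma 5, the first derivatives of the $r_j$ along $P$ and $J$ are algebraically independent. Thus, on an open set of admissible poses of full measure, all $y_1^f$ are nonzero and $\mathbf r$ has rank $\min(n,6)$. We restrict $g$ to this set.

**Sharpness.** If $n\le6$, the ratios define a submersion to $\mathbb C^{F(M-1)}$. Keep $p'=p$. By the implicit function theorem, every array $\Lambda'$ close to $\Lambda$ in norm matches an open set of poses. The ATFs allowed by (a) form a finite-dimensional smooth family, which cannot contain those of all such $\Lambda'$.

**Reduction to local maps.** Now let $n\ge8$. The matches form the real-analytic set $\{\mathbf r(g)=\mathbf r'(g')\}$, which is a countable union of analytic submanifolds. By Sard's theorem, for almost every $g$, every match above $g$ is a regular point of the projection of its submanifold to the first factor. It then lies on the graph of an analytic map $\Phi$ with $\mathbf r=\mathbf r'\circ\Phi$.

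Since $\mathbf r$ is an immersion, $\Phi$ is a local diffeomorphism and $\mathbf r'$ is an immersion at its values. Locally the graph is therefore the whole set of matches, so countably many graphs cover these regular matches. At least one graph exists by hypothesis.

Fix one such $\Phi$ on a small connected open set, and form $\mathcal M$ at a point of it. In Steps 1–3, primed functions and operators are pulled back by $\Phi$. Thus $y'^f_m=\psi^fy^f_m$, where $\psi^f$ is analytic and nonzero. Let $\sigma'_1,\sigma'_2$ be the symbols of the competitor's operators $L_1',L_2'$ from (4). They do not depend on $f$.

**Step 1: $\sigma_1'$ and $\sigma_2'$ are combinations of $\sigma_1$ and $\sigma_2$.**

Choose six entries $z_1,\dots,z_6$ of $\Phi(g)$ that are local coordinates, and write $\partial_i=\partial/\partial z_i$. Define a derivation
$$\delta'a=\delta a-\sum_i(\partial_ia)\,\delta z_i .$$
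It kills $k$ and the $z_i$. It also kills the other entries of $\Phi(g)$, which are algebraic over $\mathbb Q(z)$.

We claim that $\delta'$ commutes with each $\partial_j$. Write $\partial_j=\sum_Xc_XX$, with $X$ running over the $P_i$ and $J_i$. Then
$$\partial_j\delta'a-\delta'\partial_ja=-\sum_X(Xa)\,\delta c_X-\sum_i(\partial_ia)\,\partial_j\delta z_i .$$
The right side has the form $\sum_i(\partial_ia)\theta_i$, with $\theta_i$ independent of $a$. Taking $a=z_i$ gives $\theta_i=0$, which proves the claim.

In the coordinates $z$, the coefficients of $L_i'$ are polynomials over $k$ in the entries of $\Phi(g)$. So $\delta'$ commutes with $L_i'$. Hence every $\delta'y'^f_m$ and $\delta'\bar y'^f_m$ has characteristic variety inside $\{\sigma'_1=\sigma'_2=0\}$.

Since $n>6$, there is a nonzero $\nu\in\mathcal M^n$ with $\sum_j\nu_j\partial_ir_j=0$ for all $i$. Therefore
$$\omega:=\sum_j\nu_j\,\delta r_j=\sum_j\nu_j\,\delta'r'_j .\tag{6}$$
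By the right side and Lemma 8(1), both $\sigma'_1$ and $\sigma'_2$ vanish on $\operatorname{Ch}(\omega)$. The left side is a nontrivial combination as in Lemma 8(3), because each ratio has its own numerator. That lemma proves the step.

**Step 2: $\Phi(R,t)=(\varrho(R),\,E(R)t+b(R))$.**

The form $\sigma'_1$ has rank three, whereas any combination with a nonzero coefficient of $\sigma_2$ has rank six. So
$$\sigma_1'=\alpha_1\sigma_1,\qquad\sigma'_2=\alpha_2\sigma_2+\alpha_3\sigma_1 .$$
Thus the $P_i'$ have the same span as the $P_i$, and $\Phi=(\varrho(R),\tau(R,t))$. Put $E=\partial\tau/\partial t$. Then
$$P'=E^{-T}P,\qquad K'=C(R)K+NP$$
for matrices $C$ and $N$, with $C$ invertible. Comparing symbols gives $E^TE=\alpha_1^{-1}I$ and $E^{-1}C=\alpha_2I$.

The $t$-Jacobian of $C^{-1}\tau$ is therefore $\alpha_2^{-1}I$. Equality of mixed partial derivatives makes $\alpha_2$ independent of $t$, and hence also $E$ and $\alpha_1$. This proves the step. Moreover, $K'\tau=0$ shows that $N$, and so $\alpha_3$, is affine in $t$.

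**Step 3: the unknown signal cannot hide a change in (4).**

Fix $f$ and put
$$\tilde L_1=\alpha_1^{-1}L'_1=\Delta_t+\kappa^2/\alpha_1,\qquad\tilde L_2=\alpha_2^{-1}(L'_2-\alpha_3\tilde L_1).$$
Each difference $\tilde L_i-L_i$ is a vector field $T_i$ plus a function. Here $T_1=0$, and the coefficients of $T_2$ are polynomial in $t$. Such a coefficient $a$ is killed by a power of each $P_i$. So is $\delta a$, and therefore $\operatorname{Ch}(\delta a)\subset\{\xi=0\}$.

Let $\sigma_i(\cdot,\cdot)$ denote the symmetric bilinear form of $\sigma_i$. Then
$$\psi^{-1}\tilde L_i\psi-L_i=Z_i+\gamma_i,\qquad Z_i=T_i+2\sigma_i(d\psi/\psi,\cdot),$$
with functions $\gamma_i$. This first-order operator kills $y_1$ and $y_2$, so $Z_ir=0$ for $r=y_2/y_1$. Applying $\delta$ gives
$$Z_i\,\delta r+Q_i\,(\delta\psi/\psi)=\theta_i,\qquad Q_i=2\sigma_i(dr,\cdot).$$
The $\theta_i$ are combinations of the variations of the coefficients of $T_i$, so $\operatorname{Ch}(\theta_i)\subset\{\xi=0\}$. By parts 2 and 3 of Lemma 8, the quadratic form $Q_1Z_2-Q_2Z_1$ is a combination of $\sigma_1$ and $\sigma_2$.

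With $a=Pr$ and $a'=P\psi/\psi$, the four symbols have the form
$$Q_1=2a\cdot\xi,\qquad Q_2=a\cdot\eta+j\cdot\xi,\qquad Z_1=2a'\cdot\xi,\qquad Z_2=a''\cdot\eta+j'\cdot\xi .$$
The $\xi\eta$ part of the determinant has matrix $2(aa''^T-a'a^T)$. This matrix is scalar and has rank at most two, so it is zero. By Lemma 5, $a\cdot a\ne0$. Hence $a'=a''=\lambda a$ for some $\lambda$, and $0=Z_1r=2\lambda\,a\cdot a$ gives $\lambda=0$.

The determinant is now $2(a\cdot\xi)(j'\cdot\xi)$. It is a multiple of the irreducible form $\sigma_1$, so $j'=0$. Thus $Z_i=0$, and $\gamma_iy_1=0$ gives $\gamma_i=0$. We have proved $\psi^{-1}\tilde L_i\psi=L_i$.

In particular, $\psi$ depends only on $R$, $\alpha_1=1$, and $E$ is orthogonal. Furthermore,
$$s\mapsto\psi^{-1}\,(s\circ\Phi)\quad\text{takes local solutions of }L_1s=L_2s=0\text{ to solutions.}\tag{7}$$

**Step 4: $\Phi(g)=Ag^{\pm1}B^{-1}$ and $\psi$ is constant.**

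We first record a fact. Let $O(R)$ be an orthogonal matrix function with $(K_wO)O^{-1}w=0$ for every vector $w$. Then either $O$ or $R^{-1}O$ is constant.

Indeed, the skew matrix $(K_wO)O^{-1}$ is the cross product with a vector that is linear in $w$ and parallel to $w$. So $K_iO=h\hat e_iO$ for a scalar function $h$. The relation $[K_1,K_2]=-K_3$ gives
$$(K_1h)\hat e_2-(K_2h)\hat e_1-h^2\hat e_3=-h\hat e_3 .$$
Thus $h\equiv0$ or $h\equiv1$, which proves the fact.

For any unit vector $u$ and smooth function $v$, the function $s=e^{i\kappa u\cdot t}v(R^{-1}u)$ is killed by $L_1$ and $L_2$. Its image under (7) is $e^{i\kappa w\cdot t}\phi(R)$, where
$$w=E^Tu,\qquad\phi=\psi^{-1}e^{i\kappa u\cdot b}\,v(\varrho^{-1}u).$$
Applying $L_2$ yields
$$i\kappa\,(t\cdot K_ww)\,\phi+\Big(\sum_iK_iw_i\Big)\phi+K_w\phi=0 .\tag{8}$$
The coefficient of $t$ gives $K_ww=0$. By the fact applied to $E^T$, either $E=A_0$ or $E=A_0R^T$, with $A_0$ constant and orthogonal.

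In the second case, replace $\Phi$ and $\psi$ by their compositions with the inversion $(R,t)\mapsto(R^T,-R^Tt)$. This makes $E$ constant. It also preserves (7): the operators $P\cdot P$ and $P\cdot J=J\cdot P$ are bi-invariant and quadratic in the generators, so they commute with inversion. Next, conjugate the values of $\Phi$ by a constant orthogonal matrix to make $E=I$. This fixes $L_1$ and changes $L_2$ at most by a sign, so (7) again persists.

Now $w=u$, and (8) says $K_u\phi=0$. Taking $v=1$ and separating the parts odd and even in $u$ gives
$$K_u\psi=0,\qquad K_u(u\cdot b)=0 .$$
General $v$ then gives $K_u(\varrho^{-1}u)=0$. These three equations hold for every $u$.

- The first makes $\psi$ constant.
- The second reads $K_ib_j+K_jb_i=0$. This is Killing's equation for $\sum b_iK_i$ in the bi-invariant metric of $\mathrm{SO}(3)$. Its local solution space has dimension at most six, and the functions $b=b_0+Rb_1$ supply six dimensions.
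- The third, with the fact above, gives $\varrho=RB_0$ for a constant rotation $B_0$, because the local diffeomorphism $\varrho$ is not constant.

Hence $\Phi(g)=(I,b_0)\,g\,(B_0,b_1)$. Undoing the two normalizations proves the step. The argument applies at every frequency, and $\Phi$ is the same for all of them.

**Step 5: separating the array from the room.**

With the competitor's objects in their original frames, Step 4 gives
$$y^f_m(g)=\big\langle (p'^f\circ A)/\psi^f,\;B^{-1}_*\Lambda'^f_m\big\rangle(g^{\pm1})$$
on an open set. Lemma 6 excludes the minus sign. It also gives constants $c_f\neq0$ with $\Lambda'^f_m\simeq c_fB_*\Lambda^f_m$ and $c_f\,p'^f\circ A=\psi^fp^f$ on $g\mathbb B$.

By Lemma 7, $B$ is the same for all the countably many maps $\Phi$, and then so are the $c_f$. Let $\mathcal A$ be the set of their isometries $A$. This proves (a) and (b). ∎

### A.5 Proof of Corollary 2

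Let $\mu,\mu'$ be the laws of the noiseless frames in $\mathbb R^{2MF}$. Let $\Sigma(v),\Sigma'(v)$ be the noise variances along a vector $v$. Equality of the observed laws gives
$$\hat\mu(sv)\,e^{-s^2\Sigma(v)/2}=\hat\mu'(sv)\,e^{-s^2\Sigma'(v)/2},\qquad s\in\mathbb R .$$
If $\Sigma(v)<\Sigma'(v)$, then $\hat\mu(sv)\to0$ as $|s|\to\infty$. But its mean over long symmetric intervals tends to $\mu\{x:v\cdot x=0\}$, which is positive because the source pauses. The same argument excludes the reverse inequality. So $\Sigma=\Sigma'$ and $\mu=\mu'$.

The law $\mu'$ is carried by the $\sigma$-compact set of the competitor's noiseless frames. Almost every true frame with all $S^f\ne0$ lies in this set and has every $y^f_1(g)\neq0$, so its pose has a match. Since these poses have a density, they form a set of positive Haar measure, and Theorem 1 applies.

Finally, the ergodic theorem gives almost sure weak convergence of the empirical law to the true law. The loss of the true model, and hence of any minimizer, tends to zero. By the triangle inequality and continuity, every limit point of minimizers has the true law of $Y$, and the first part applies. ∎
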